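# Sequential Randomization of Arbitrary Covariates in Random Order: A Sharp Kurtosis Bound

Claude

*Autonomous unpublished manuscript*

> *SUMMARY:* Guarantees for covariate-adaptive randomization usually require normal covariates, moment and eigenvalue conditions, or a known bound on the covariates. We show that none of these is needed when a known number $n$ of units is allocated in random order. We introduce dithered sequential randomization (DSR), an affinely invariant biased coin that assigns one pair at a time. For every data set with any number $p$ of covariates, its expected final Mahalanobis distance is at most a constant times $b/n$, where $b$ is Mardia's multivariate kurtosis of the data. The constant depends only on a tuning parameter. No allocation can improve this order in the worst case. For independent sampling with $16\le p<n$, no sequential procedure can improve it for any distribution whose kurtosis is of order $p^2$. The random order cannot be dropped. If $p=o(n)$, the tuning parameter decreases slowly, and no small fraction of units carries a fixed share of the outcome variation, then the unadjusted difference in means asymptotically gains all the precision offered by the best linear fit.

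## 1 Introduction

Covariates are balanced so that the treatment groups are comparable and the treatment effect is estimated precisely. The covariates of real studies mix continuous measurements, rare indicators, skewed counts and outliers. In a sequential study, their scales and correlations are also unknown at the start. It is therefore important to know how much balance a sequential procedure can guarantee for such data.

Morgan and Rubin (2012) measured imbalance by the Mahalanobis distance $M$ between the group means, whose expectation is $p$ under complete randomization (CR). Qin, Li, Ma and Hu (2016) proposed pairwise sequential randomization (PSR), which favors the assignment of each pair that gives the smaller $M$. For a fixed number of normal covariates, they showed that $M=O_p(n^{-1})$ and that regression adjustment is asymptotically unnecessary. Their aim was broader: an affinely invariant method for many covariates, discrete or continuous, with the covariance matrix estimated during the trial.

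Later theory has relaxed normality while keeping other distributional conditions. Ma, Li, Zhang and Hu (2024) treat a general family of procedures in fixed dimension. The closest work in growing dimension is Tao and Zhang (2026). They assume bounds on the covariance eigenvalues, a moment condition of order $\nu\ge4$, and bounded kurtosis for every linear combination of the covariates. On the scale of $M$, their upper bound is $(p^2/n)(n/p)^{1/(\nu-1)}$, and their lower bound for the same procedure is $p^2/n$.

Balanced sampling and discrepancy theory give bounds without a distribution, but these are governed by the most extreme units. Let $h_1,\dots,h_n$ be the leverages. The cube method (Deville and Tillé, 2004) yields a bound of the order of the sum of the $p$ largest leverages. The Gram–Schmidt walk design (Harshaw, Sävje, Spielman and Zhang, 2024) yields $p\max_i h_i$. Both need all covariates in advance. The online algorithm of Kulkarni, Reis and Rothvoss (2024), which removes a logarithm from that of Alweiss, Liu and Sawhney (2021), also yields $p\max_ih_i$ if the final covariance matrix and the largest leverage are supplied. One outlier can make this last bound no better than CR.

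In this article, we propose dithered sequential randomization (DSR) and prove that, for every data set allocated in random order,
$$
\mathbb E M\;\lesssim\;\sum_{i=1}^n h_i^2\;=\;\frac bn ,
$$
where $b$ is the kurtosis of Mardia (1970). The main features of this result are the following.

(i) It places no condition on the covariates or on $p$, and the procedure needs no advance information about the covariates. The quantity $\sum_i h_i^2$ never exceeds either leverage bound above and can be far smaller. To our knowledge, even the existence of an allocation this well balanced is new.

(ii) It is sharp. Categorical covariates can force this order on every allocation. For independent sampling with kurtosis of order $p^2$ and $16\le p<n$, it identifies $p^2/n$ as the optimal order over all sequential procedures.

(iii) With slowly decreasing tuning, the same procedure extends the optimal precision property of PSR to arbitrary covariates and all $p=o(n)$, under a tail condition on the outcome.

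Section 2 presents the method, its balance and the lower bounds. Section 3 concerns treatment effect estimation. Section 4 gives examples, Section 5 discusses limitations, and Section 6 contains all proofs.

## 2 Dithered Sequential Randomization

### 2.1 Proposed Method and Its Properties

Consider $n=2N$ units with covariates $x_1,\dots,x_n\in\mathbb R^p$. Let $T_i\in\{0,1\}$ be the assignment of unit $i$, and put $z_i=2T_i-1$. We consider allocations with equal group sizes. Write $G^+$ for the Moore–Penrose inverse of a matrix $G$, and define
$$
\Omega=\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^T,\qquad h_i=(x_i-\bar x)^T\Omega^+(x_i-\bar x),\qquad b=n\sum_{i=1}^nh_i^2 .
$$
The Mahalanobis distance, computed with the sample covariance matrix, is
$$
M(n)=\frac{n-1}{n}\,S^T\Omega^+S,\qquad S=\sum_{i=1}^nz_ix_i .
$$
Throughout, $C$ denotes a positive absolute constant that may change from line to line.

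Fix a tuning parameter $0<\delta\le1/20$. If $\delta N<2$, we pair the units at random and split each pair by a fair coin. Otherwise, put
$$
J=\lfloor\log_2(\delta N)\rfloor,\qquad m=N-2^J+1,\qquad \lambda_j=2^{J-j}/N,\qquad \kappa_j=3\lambda_j/8 .
$$
Let $[a]$ denote $a$ truncated to the interval $[-1/4,1/4]$. The procedure keeps two vectors $V$ and $V'$, both initially zero, and a matrix $P$.

1. Put the units in uniformly random order. Pair $t$ consists of units $2t-1$ and $2t$. Write $d_t=x_{2t-1}-x_{2t}$ and $G_t=\sum_{k\le t}d_kd_k^T$.

2. When pair $t$ arrives, use Step 4 or Step 5 to obtain $P$ and to decide whether the pair is *active*. If it is, put $a_t=d_t^TP^+V$ and $a_t'=d_t^TP^+V'$. Otherwise put $a_t=a_t'=0$. Let $\mu_t=[a_t']-[a_t]$.

3. Draw an independent $u_t$ uniformly from $(-1,1)$, and set
$$
s_t=\operatorname{sign}(u_t+\mu_t),\qquad u_t'=u_t+\mu_t-s_t .
$$
Assign $z_{2t-1}=s_t$ and $z_{2t}=-s_t$. If the pair is active, add $(u_t-a_t)d_t$ to $V$ and $(u_t'-a_t')d_t$ to $V'$.

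4. *Main stage, $t\le m$.* Take $P=\kappa_1G_t$. The pair is active if $d_t^TP^+d_t\le\delta$.

5. *Closing stage, $t>m$.* Put $G=G_m$. Pairs with $d_t$ outside the range of $G$ are inactive. Work on this range, and standardize $V$, $V'$ and the other $d_t$ by multiplying them by $(G^+)^{1/2}$. Divide all pairs of this stage into consecutive blocks $j=1,\dots,J$ of sizes $\lambda_jN$. Start block $j$ with the matrix $K=0$.

   (5a) Take $P=\kappa_jI-K/4$. The pair is active if its standardized difference satisfies $|d_t|^2\le\lambda_j/32$.

   (5b) After assigning an active pair, add $d_td_t^T$ to $K$. Then reset to zero any eigenvalue of $K$ that exceeds $5\lambda_j/4$.

   (5c) At the end of the block, project $V$ and $V'$ orthogonally onto the span of the eigenvectors of $K$ with eigenvalues at least $3\lambda_j/4$.

Given the past, the first unit of a pair receives treatment 1 with probability $(1+\mu_t)/2\in[1/4,3/4]$. The coin is therefore never more biased than the one used by Qin et al. (2016). An invertible affine change of the covariates leaves $a_t$ and $a_t'$ unchanged, so DSR is affinely invariant.

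The difference $V-V'$ tracks the part of the imbalance that the procedure is trying to remove. In the closing stage, $P$ shrinks with the number of remaining pairs, so the correction becomes stronger. Step 5c gives up on directions that a block has failed to cover. We will show that these cost only a constant times $b/n$ in total.

Several ingredients have earlier sources. The score $a_t$ is related to the rule of Atkinson (1982) and to the linear feedback of Alweiss et al. (2021). Step 3 is a dithered quantizer, whose error $u_t'$ is uniform whatever its input (Schuchman, 1964). This lets us write the imbalance as the difference of two coupled processes, each driven by independent variables. Coupled walks with simple marginal laws are also used by Aden-Ali (2026).

**Theorem 2.1.** *For every even $n$, every $p$ and every $x_1,\dots,x_n\in\mathbb R^p$, DSR satisfies*
$$
\mathbb E\,M(n)\le \frac{C}{\delta^2}\,\frac bn .
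$$
*The expectation is over the random order and the coins.*

With $\delta=1/20$, the constant is absolute. Since $0\le h_i\le1$ and $\sum_ih_i\le p$, the quantity $b/n$ is at most the sum of the $p$ largest leverages. When $\Omega$ is nonsingular, it lies between $p^2/n$ and $p$. The proof also gives a deterministic inequality.

**Corollary 2.2.** *For every $N\times N$ orthogonal projection matrix $H$, there is $s\in\{-1,1\}^N$ with $s^THs\le C\sum_iH_{ii}^2$.*

The order in Theorem 2.1 cannot be improved, even by a search over all allocations.

**Theorem 2.3.** *Let the covariates be the $p$ indicators of a factor with $p+1$ nonempty levels. Suppose that every level, except possibly one of the largest, contains an odd number of units. Then every allocation with equal group sizes has $M(n)\ge b/(4n)$.*

If $p$ of the levels have a common odd size $k\le n/(p+1)$, then $b/n$ is of order $p/k$. These examples therefore cover the whole range from $p^2/n$ to $p$.

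### 2.2 Clinical Trial Settings

DSR assigns each pair without looking at later units. If patients arrive in an exchangeable order and $n$ is fixed in advance, the reordering in Step 1 is unnecessary. Theorem 2.1 then holds conditionally on the unordered covariates.

We call a procedure *sequential* if it assigns units $2t-1$ and $2t$ using only $x_1,\dots,x_{2t}$ and external randomness, and ends with equal group sizes. This includes PSR and procedures that assign one unit at a time. For a distribution with nonsingular covariance matrix $\Sigma$, the population kurtosis is
$$
b_*=\mathbb E\big[\{(x-\mathbb Ex)^T\Sigma^{-1}(x-\mathbb Ex)\}^2\big]\ \ge\ p^2 .
$$

**Theorem 2.4.** *Suppose that the covariates are independent and identically distributed, with nonsingular $\Sigma$ and $b_*<\infty$.*

*(a) Under DSR, $\mathbb E M(n)\le C\delta^{-2}b_*/n$.*

*(b) If $16\le p<n$, then every sequential procedure, even one that knows the distribution, satisfies*
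$$
\mathbb EM(n)\ge \frac{p^3}{C(np+b_*)} .
$$

Thus, for $16\le p<n$, one procedure is optimal up to a constant for each distribution with $b_*=O(p^2)$. Knowledge of the distribution gains only a constant factor.

Some condition on the order of arrival is unavoidable.

**Theorem 2.5.** *Let $p=2$ and let $n$ be a multiple of 4. For every sequential procedure, there is a fixed sequence $x_1,\dots,x_n$ with $b\le C$ on which $\mathbb EM(n)\ge1/8$.*

For the same units in random order, DSR with $\delta=1/20$ gives $\mathbb EM(n)\le C/n$.

## 3 Treatment Effect Estimation

### 3.1 Framework

Let $y_i(1)$ and $y_i(0)$ be fixed potential outcomes, and let $\tau$ be their average difference. We estimate $\tau$ by the difference in sample means, $\hat\tau$. Let $\tilde y_i$ be $\{y_i(1)+y_i(0)\}/2$ minus its average over all units. With equal group sizes,
$$
\hat\tau-\tau=\frac2n\sum_{i=1}^nz_i\tilde y_i,\qquad \operatorname{Var}(\hat\tau_{\rm CR})=\frac{4|\tilde y|^2}{n(n-1)} .
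$$
Assume $\tilde y\ne0$, and let $R^2$ be the squared multiple correlation between $\tilde y$ and the covariates. Subtracting the best linear fit from the outcomes, if it were known, would multiply the variance under CR by $1-R^2$.

Let $\eta(\delta)$ be the share of $\sum_i\tilde y_i^2$ contributed by its $\lceil\delta n\rceil$ largest terms. It satisfies $\delta\le\eta(\delta)\le1$ and does not involve the covariates.

### 3.2 Theoretical Properties

**Theorem 3.1.** *For arbitrary covariates and potential outcomes, $\hat\tau_{\rm DSR}$ is unbiased. If $p\le\delta^4n$, then*
$$
\frac{\operatorname{Var}(\hat\tau_{\rm DSR})}{\operatorname{Var}(\hat\tau_{\rm CR})}\le 1-R^2+C\sqrt{\eta(\delta)} .
$$

When $p=o(n)$, we may let $\delta\to0$ with $p\le\delta^4n$. If $\eta(\delta)\to0$, the percent reduction in variance is at least $100R^2-o(1)$. This holds, for example, when the $\tilde y_i$ have bounded sample kurtosis. No outcome model or additive treatment effect is assumed. Since $\delta$ may decrease arbitrarily slowly, the bound in Theorem 2.1 loses only an arbitrarily slowly growing factor.

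Under the linear model of Qin et al. (2016), we also obtain the limiting distribution.

**Theorem 3.2 (Optimal precision).** *For each $n$, let $x_1,\dots,x_n$ be independent draws from any distribution on $\mathbb R^p$, and let*
$$
y_i=\alpha+\tau T_i+\beta^Tx_i+\epsilon_i .
$$
*Suppose that the errors are independent draws from a fixed distribution with mean zero and variance $\sigma_\epsilon^2$, independent of the covariates and the coins. Suppose that $(\beta^Tx_1)^2$ is uniformly integrable over $n$. If $\delta\to0$ and $p\le\delta^4n$, then*
$$
\sqrt n\,(\hat\tau_{\rm DSR}-\tau)\overset{D}{\to}N(0,4\sigma_\epsilon^2).
$$

This is the limit that the difference in means would have if $\beta^Tx_i$ were known and subtracted. The individual covariates need not have any moments.

### 3.3 Computational Cost

DSR makes one pass through the units and stores $O(p^2)$ numbers. Each pair requires a bounded number of products and spectral decompositions of $p\times p$ matrices. The total cost is therefore of order $np^3$.

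## 4 Examples

The following values of $b_*$ can be inserted in Theorem 2.4.

| Covariate distribution | $b_*$ |
|---|---|
| Normal | $p(p+2)$ |
| Multivariate $t$ with $\nu>4$ degrees of freedom | $p(p+2)(\nu-2)/(\nu-4)$ |
| Independent coordinates with kurtoses $k_1,\dots,k_p$ | $p^2+\sum_j(k_j-1)$ |
| Independent indicators with prevalence $\pi$ | $p^2+p\{1/(\pi(1-\pi))-4\}$ |
| Factor with $p+1$ equally likely levels | $p^2$ |

For normal covariates, we recover the rate $n^{-1}$ of PSR with the optimal dependence on $p$. For the $t$ distribution with fixed $p$, the rate is still $n^{-1}$, although the largest leverage has order $n^{2/\nu-1}$. Indicators with prevalence as small as $1/p$ still allow the order $p^2/n$, although their individual kurtoses diverge.

Theorem 2.1 also covers cases without fourth moments. For a fixed distribution with finite nonsingular covariance, the largest leverage tends to zero in probability, so $\mathbb EM(n)\to0$. Finally, suppose that $k$ arbitrary units are added to a data set of size $n_0$ with kurtosis $b_0>0$. Adding units cannot increase the leverages in a regression with an intercept. Hence the enlarged data set has $b/n\le 4b_0/n_0+k$, and each outlier adds only a constant to the bound.

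## 5 Discussion

For units in random order, one affinely invariant number, Mardia's kurtosis, controls the balance that sequential randomization can guarantee. The resulting bound is sharp in the worst case. Among sequential procedures with $16\le p<n$, it is also sharp for every distribution with kurtosis of order $p^2$.

The results have limitations. They concern two groups of equal size and the balance at a sample size fixed in advance. The constants in the proofs are large, and we have not studied DSR numerically, so we do not claim that it outperforms PSR in small trials. Asymptotic normality is proved only under the linear model. We also do not know whether PSR itself satisfies the bound in Theorem 2.1.

## 6 APPENDIX

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For $G\succeq0$ and $x$ in its range,
$$
x^TG^+x=\sup_\theta\{2\theta^Tx-\theta^TG\theta\}.
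$$
In particular, this quantity cannot increase when $G$ increases.

### 6.1 The Procedure for a Fixed Order

In this subsection, the ordered covariates are fixed and $\delta N\ge2$. The matrices $P$, the active pairs and the projections in Step 5c depend only on the covariates. The recursion for $V$ is therefore linear and makes sense for every input $u\in\mathbb R^N$. It gives $a=Au$ for a strictly lower triangular matrix $A$, and likewise $a'=Au'$. Put $w=u-a$.

Let $\Lambda_j$ be the standardized vector removed from $V$ at the end of block $j$. It lies in a subspace determined by the covariates, whose dimension we call $r_j$. Let $\Lambda_{J+1}$ be the final standardized $V$, and let $r_{J+1}=\operatorname{rank}G$. In the original coordinates,
$$
\sum_tw_td_t=\sum_{t\text{ inactive}}w_td_t+G^{1/2}\sum_{j=1}^{J+1}\Lambda_j. \tag{1}
$$
For an active pair, put $\ell_t=d_t^TP^+d_t$ and $\omega_t=\ell_t^2$. For an inactive pair, put $\ell_t=0$ and $\omega_t=1$. Let $\phi(a)=a-[a]$, applied to vectors coordinatewise.

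**Lemma 6.1.** *Each of $u$ and $u'$ is uniform on $(-1,1)^N$. Moreover, $\mathbb Es=0$, $\mathbb E(u-u')(u-u')^T\preceq I$, and*
$$
s=(I-A)(u-u')+\phi(Au)-\phi(Au'). \tag{2}
$$

*Proof.* Given $u_1,\dots,u_{t-1}$, the variable $u_t+\mu_t$ is uniform on $(\mu_t-1,\mu_t+1)$. Subtracting its sign moves the positive part to $(-1,\mu_t)$ and the negative part to $(\mu_t,1)$. Hence $u_t'$ is conditionally uniform on $(-1,1)$, which proves the first claim.

The variables $u_t-u_t'=s_t-\mu_t$ are martingale differences with conditional variances $1-\mu_t^2$. Replacing $u$ by $-u$ changes the signs of $u'$ and $s$ almost surely, so $\mathbb Es=0$. Finally, (2) restates $s_t=u_t-u_t'-[a_t]+[a_t']$. ∎

The next lemma adapts the energy identity for least mean squares filters (Hassibi, Sayed and Kailath, 1996) to a shrinking matrix $P$.

**Lemma 6.2.** *For every $u\in\mathbb R^N$, we have $a_t^2\le\ell_t|u|^2$ for all $t$, and*
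$$
\frac{|a|^2+|w|^2}{3}+\sum_{j=1}^{J+1}\frac{|\Lambda_j|^2}{\kappa_j}\le|u|^2. \tag{3}
$$
*If $V_m$ is the value of $V$ at the end of the main stage, then also*
$$
(1-\delta)\sum_{t\le m}w_t^2+\kappa_1^{-1}V_m^TG^+V_m\le|u|^2. \tag{4}
$$

*Proof.* We follow the energy $\mathcal E=V^TP^+V$, noting that $V$ always lies in the range of $P$. With $P$ held fixed, pair $t$ changes $\mathcal E$ by
$$
2a_tw_t+\ell_tw_t^2=u_t^2-a_t^2-(1-\ell_t)w_t^2 .
$$
For an inactive pair both sides are zero. In the main stage, $P$ only increases and $\ell_t\le\delta$. Summing gives (4).

In block $j$, we have $0\preceq K\preceq(5\lambda_j/4)I$ whenever a pair arrives. Hence $P\succeq(\lambda_j/16)I$ and $\ell_t\le1/2$. After an active pair, $P$ becomes $P-d_td_t^T/4$. By the Sherman–Morrison formula, this raises the energy by
$$
\frac{(a_t+\ell_tw_t)^2}{4-\ell_t}\le\frac47a_t^2+\frac17w_t^2 .
$$
The net change is therefore at most $u_t^2-(a_t^2+w_t^2)/3$. A reset increases $P$ and cannot raise the energy.

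At the end of the block, $P\preceq\kappa_jI$ on the removed subspace and $P\preceq\kappa_{j+1}I$ on the retained subspace. Both subspaces are invariant under $P$. Projecting $V$ and replacing $P$ by $\kappa_{j+1}I$ thus lowers the energy by at least $|\Lambda_j|^2/\kappa_j$. Summing all changes proves (3).

The energy never exceeds $|u|^2$, and $a_t^2\le\ell_t\mathcal E$ by the Cauchy–Schwarz inequality. ∎

**Lemma 6.3.** *If $u$ is uniform on $(-1,1)^N$, then for every $f\in\mathbb R^N$,*
$$
\mathbb E\{f^T\phi(Au)\}^2\le C\sum_t\omega_tf_t^2 .
$$

*Proof.* The Poincaré inequality on the cube states that $\operatorname{Var}F(u)\le(4/\pi^2)\mathbb E|\nabla F(u)|^2$ for Lipschitz $F$. The function $F(u)=f^T\phi(Au)$ is odd, so it has mean zero. Almost everywhere, its gradient is $A^T$ applied to the vector with entries $f_t1\{|a_t|>1/4\}$. Since $\|A\|^2\le3$ by (3),
$$
\mathbb EF^2\le C\sum_tf_t^2\,\mathbb P(|a_t|>1/4).
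$$
By Lemma 6.2, row $t$ of $A$ has squared norm at most $\ell_t$. Hence $\mathbb Ea_t^4\le3(\mathbb Ea_t^2)^2\le\ell_t^2/3$, and Markov's inequality completes the proof. ∎

### 6.2 Averaging over the Order

**Proposition 6.4.** *Let arbitrary vectors $d_1,\dots,d_N$ be presented to Steps 2–5 in uniformly random order, with fair signs used if $\delta N<2$. Put $g_i=d_i^TG_N^+d_i$, $\gamma=\sum_ig_i^2$ and $S=\sum_ts_td_t$. Then*
$$
\mathbb E\,S^TG_N^+S\le C\delta^{-2}\gamma .
$$

By invariance, we may work on the span of the vectors and assume $G_N=I$. Let $r\ge1$ be the dimension of this span. Then $g_i=|d_i|^2$ and $\gamma\ge r^2/N$. Define
$$
D(\lambda)=\sum_ig_i\min(1,g_i/\lambda)^2 .
$$
This function is nonincreasing, and $\int_0^\infty D(\lambda)\,d\lambda=2\gamma$. Consequently, for every $c>0$,
$$
\frac1N\sum_{t=1}^ND(ct/N)\le\frac{2\gamma}{c},\qquad \sum_j\lambda_jD(\lambda_j)\le4\gamma. \tag{5}
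$$

**Lemma 6.5.** *Let $B$ be the sum of $d_id_i^T$ over a simple random sample of size $L=\lambda N$. There are symmetric random matrices $E_1$ and $E_2$ such that*
$$
B=\lambda(I+E_1+E_2),\qquad\|E_1\|\le1/16,\qquad\mathbb E\|E_2\|_1\le CD(\lambda).
$$

*Proof.* Let $B^\circ$ be the part of $B$ contributed by vectors with $g_i\le\lambda$, and put $Y=B^\circ-\mathbb EB^\circ$. Then
$$
B-\lambda I=Y+(B-B^\circ)-\mathbb E(B-B^\circ).
$$
Each of the last two terms has expected trace norm $\lambda\sum_{g_i>\lambda}g_i\le\lambda D(\lambda)$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010, for matrices). Let $W$ be one centered draw of $d_id_i^T1\{g_i\le\lambda\}$. Expanding the fourth power, and using $\operatorname{tr}(WW'WW')\le\operatorname{tr}(W^2W'^2)$ for symmetric matrices, gives
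$$
\mathbb E\operatorname{tr}Y^4\le L\,\mathbb E\operatorname{tr}W^4+3L^2\operatorname{tr}\{(\mathbb EW^2)^2\}
\le16\lambda\sum_{g_i\le\lambda}g_i^4+3\lambda^2\sum_{g_i,g_k\le\lambda}g_ig_k(d_i^Td_k)^2 .
$$
Since $g_ig_k\le(g_i^2+g_k^2)/2$ and $\sum_k(d_i^Td_k)^2=g_i$, the right side is at most
$$
19\lambda^2\sum_{g_i\le\lambda}g_i^3\le19\lambda^4D(\lambda).
$$
Let $E_1$ be the spectral part of $Y/\lambda$ with eigenvalues in $[-1/16,1/16]$. The rest of $Y/\lambda$ has trace norm at most $16^3\operatorname{tr}\{(Y/\lambda)^4\}$. Put it and the two earlier terms, divided by $\lambda$, into $E_2$. ∎

We use two elementary facts. First, if $\|E_1\|\le1/16$, then
$$
\#\{\text{eigenvalues of }I+E_1+E_2\text{ that are at most }3/4\}\le6\|E_2\|_1. \tag{6}
$$
Indeed, taking the trace over $k$ such eigenvectors gives $3k/4\ge15k/16-\|E_2\|_1$.

Second, let $B=\sum_iv_iv_i^T$ and $\lambda>0$. Splitting the spectrum of $B$ at $\lambda/2$ gives numbers $\zeta_i\in[0,1]$ such that
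$$
v_i^TB^+v_i\le\frac{2|v_i|^2}{\lambda}+\zeta_i,\qquad\sum_i\zeta_i\le\#\{\text{eigenvalues of }B\text{ below }\lambda/2\}. \tag{7}
$$
Here $\zeta_i$ is the contribution of the small positive eigenvalues to $v_i^TB^+v_i$.

*Proof of Proposition 6.4.* If $\delta N<2$, then $\mathbb E|S|^2=r\le N\gamma\le2\gamma/\delta$. We therefore assume $\delta N\ge2$.

**Part I: reduction.** Fix the order. By (3), the linear map
$$
u\mapsto\big((w_t/\sqrt3)_{t\text{ inactive}},\ (\Lambda_j/\sqrt{\kappa_j})_{j\le J+1}\big)
$$
is a contraction. Since $G\preceq I$, equation (1) shows that the map $u\mapsto\sum_tw_td_t$ has squared Frobenius norm at most $3\sum_{t\text{ inactive}}g_t+\sum_j\kappa_jr_j$. Now apply Lemma 6.1, and apply Lemma 6.3 to each coordinate of the vectors $d_t$. This gives
$$
\mathbb E\big(|S|^2\mid\text{order}\big)\le C\sum_t\omega_tg_t+C\sum_{j=1}^{J+1}\lambda_jr_j. \tag{8}
$$
The term with $j=J+1$ satisfies $\lambda_{J+1}r_{J+1}\le r/N\le\gamma$. We bound the expectations of the other terms in turn.

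**Part II: the main stage.** Put $c=\delta\kappa_1$. Since $\delta/4<\lambda_1\le\delta/2$, we have $3\delta^2/32<c<1$. For $t\le m$, Step 4 gives
$$
\omega_t\le\min(1,\,d_t^TG_t^+d_t/c)^2. \tag{9}
$$
Apply (7) to $G_t$ with $\lambda=t/N$. By Lemma 6.5 and (6), $\mathbb E\sum_{i\le t}\zeta_i\le CD(\lambda)$. For each $i\le t$,
$$
g_i\min(1,\,d_i^TG_t^+d_i/c)^2\le8g_i\min\{1,g_i/(c\lambda)\}^2+2\lambda\zeta_i .
$$
This is immediate if $g_i>c\lambda$. Otherwise it follows from (7) and $g_i\min(1,\zeta_i/c)^2\le\lambda\zeta_i$.

The first $t$ vectors are exchangeable. Averaging over $i\le t$ therefore gives $\mathbb E\omega_tg_t\le CD(ct/N)/N$. By (5),
$$
\mathbb E\sum_{t\le m}\omega_tg_t\le C\delta^{-2}\gamma. \tag{10}
$$

**Part III: the closing stage.** From now on, $d_t$ denotes the vector in the coordinates with $G_N=I$, and $\tilde d_t=(G^+)^{1/2}d_t$. For $t>m$, let $q_t=d_t^TG^+d_t$ if $d_t$ is in the range of $G$, and let $q_t=\infty$ otherwise. Put $\rho=N/(m+1)\in[1,20/19]$ and
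$$
G'=G+d_td_t^T,\qquad o_t=d_t^TG'^+d_t=\frac{q_t}{1+q_t},\qquad Q_t=d_t^TG'^+(I-\rho G')^2d_t\ge0,
$$
where $o_t=1$ if $q_t=\infty$.

The $m+1$ vectors in $G'$ form an exchangeable simple random sample, and $\mathbb E\rho G'=I$. The variance formula for a sample sum gives
$$
\mathbb EQ_t\le\frac{\mathbb E\|I-\rho G'\|_F^2}{m+1}\le\frac{\rho^2\gamma}{N}\le\frac{2\gamma}{N}. \tag{11}
$$
For $x>0$, we have $1/x\le4+4(1-\rho x)^2/x$, as one sees by comparing $x$ with $1/(2\rho)$. Hence
$$
o_t\le4g_t+4Q_t,\qquad o_t^2\le16g_t^2+8Q_t. \tag{12}
$$
The second inequality follows from the first, because $o_t\le1$ and $4g_to_t\le o_t^2/2+8g_t^2$.

Consider block $j$, and write $\lambda=\lambda_j$. Step 5a and $P\succeq(\lambda/16)I$ give
$$
\omega_t\le\min(1,32q_t/\lambda)^2\le\min(1,64o_t/\lambda)^2 .
$$
Treating $g_t>\lambda$ and $g_t\le\lambda$ separately, we obtain from (12) that
$$
\omega_tg_t\le Cg_t\min(1,g_t/\lambda)^2+CQ_t .
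$$
The block contains $\lambda N$ pairs, so (11) yields
$$
\mathbb E\sum_{t\in\text{block }j}\omega_tg_t\le C\lambda\{D(\lambda)+\gamma\}. \tag{13}
$$

**Part IV: the removed directions.** Let $B$ be the sum of $d_td_t^T$ over block $j$, decomposed as in Lemma 6.5. Let $B_a$ be the same sum over its active pairs, and let $\tilde B$ be the sum of $\tilde d_t\tilde d_t^T$ over its active pairs. Let $k$ be the number of eigenvalues reset during the block.

At the end of the block, $\tilde B-K$ is a sum of $k$ positive semidefinite matrices of rank one, each with trace greater than $5\lambda/4$. By eigenvalue interlacing,
$$
r_j\le k+k_0,
$$
where $k_0$ counts the eigenvalues of $\tilde B$, on the range of $G$, that are below $3\lambda/4$.

Since $G\preceq I$, the min–max principle shows that $B_a$ has at least $k_0$ eigenvalues below $3\lambda/4$. Write $B_a/\lambda=I+E_1+\{E_2-(B-B_a)/\lambda\}$. Inactive pairs have $\omega_t=1$, so (6) gives
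$$
\lambda k_0\le6\lambda\|E_2\|_1+6\sum_{t\in\text{block }j}\omega_tg_t. \tag{14}
$$

It remains to bound $k$. For a positive semidefinite matrix, let $\sigma_k$ be the sum of its $k$ largest eigenvalues, padded with zeros if necessary. This function is monotone and subadditive. Because $K\succeq0$,
$$
\sigma_k(\tilde B)\ge\sigma_k(\tilde B-K)=\operatorname{tr}(\tilde B-K)\ge5\lambda k/4 .
$$
If $0<x<8/9$, then $1-\rho x>1/16$. Hence
$$
G^+\preceq\tfrac98I+256\,G^+(I-\rho G)^2 .
$$
Let $X$ have the active vectors $d_t^T$ of the block as its rows. The nonzero eigenvalues of $\tilde B$ are those of $XG^+X^T$, and $X^TX=B_a\preceq B$. Therefore
$$
\frac54\lambda k\le\frac98\lambda\Big(\frac{17}{16}k+\|E_2\|_1\Big)+256\sum_{t\text{ active}}d_t^TG^+(I-\rho G)^2d_t, \tag{15}
$$
where the sum runs over the block. An active pair has $q_t\le1$. Using $G\preceq G'$ and (12),
$$
\begin{aligned}
d_t^TG^+(I-\rho G)^2d_t&=q_t-2\rho g_t+\rho^2d_t^TGd_t\\
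&\le Q_t+q_t-o_t\ \le\ Q_t+2o_t^2\ \le\ 17Q_t+32g_t^2 .
\end{aligned}
$$
We have $\frac98\cdot\frac{17}{16}<\frac54$ and $\mathbb Eg_t^2=\gamma/N$. Thus (11), (15) and Lemma 6.5 give $\lambda\mathbb Ek\le C\lambda\{D(\lambda)+\gamma\}$. Together with (13) and (14), this proves
$$
\lambda_j\mathbb Er_j\le C\lambda_j\{D(\lambda_j)+\gamma\}. \tag{16}
$$

Insert (10), (13) and (16) into (8). The proposition follows from (5) and $\sum_j\lambda_j\le1$. ∎

### 6.3 Proofs of the Results in Section 2

*Proof of Theorem 2.1.* Conditionally on the set of oriented pairs, the pairs are in uniformly random order. Also $G_N\preceq2\Omega$, and $S$ lies in the range of $G_N$. Hence $M(n)\le2S^TG_N^+S$, and Proposition 6.4 gives
$$
\mathbb EM(n)\le C\delta^{-2}\,\mathbb E\gamma. \tag{17}
$$
In any coordinates, (7) with $\lambda=1$ gives
$$
\gamma\le8\sum_t|d_t|^4+8\|G_N-I\|_F^2, \tag{18}
$$
because at most $4\|G_N-I\|_F^2$ eigenvalues of $G_N$ are below $1/2$.

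Center the covariates and choose coordinates on their span, of dimension $r$, so that $\Omega=I$. Then $h_i=|x_i|^2$ and $\sum_t|d_t|^4\le8\sum_ih_i^2$. Moreover, $G_N-I=-(Z+Z^T)$, where $Z=\sum_tx_{2t-1}x_{2t}^T$.

The matrix $H$ with entries $x_i^Tx_j$ is a projection with zero row sums. For $i\ne j$, the sum of $H_{kl}$ over distinct $k,l\notin\{i,j\}$ is $-r+2h_i+2h_j+2H_{ij}$. It follows that
$$
\sum_{i,j,k,l\text{ distinct}}H_{ij}H_{kl}=r^2+2r-6\sum_ih_i^2\le3r^2 .
$$
For $n\ge4$, expanding $\|Z\|_F^2$ now gives
$$
\mathbb E\|Z\|_F^2\le\frac12\sum_ih_i^2+\frac{3r^2}{4(n-1)(n-3)}\le\frac32\sum_ih_i^2,
$$
since $r^2/n\le\sum_ih_i^2$. For $n=2$ the second term is absent. Thus $\mathbb E\gamma\le Cb/n$, and (17) completes the proof. ∎

*Proof of Corollary 2.2.* Apply Proposition 6.4 with $\delta=1/20$ to the columns of $H$. Then $g_i=H_{ii}$ and $S^TG_N^+S=s^THs$. Some realization is no larger than the expectation. ∎

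*Proof of Theorem 2.3.* Let level $k$ have size $n_k$, and let $I_k$ be the sum of $z_i$ over that level. A unit in level $k$ has $h_i=1/n_k-1/n$, so $b/n\le\sum_k1/n_k$. With equal group sizes,
$$
M(n)=\frac{n-1}{n}\sum_k\frac{I_k^2}{n_k}.
$$
Every level of odd size has $I_k^2\ge1$, and these levels contribute at least half of $\sum_k1/n_k$. ∎

*Proof of Theorem 2.4.* We may assume $\mathbb Ex=0$ and $\Sigma=I$.

(a) Rescale the pair differences by $n^{-1/2}$. They are independent, and $\mathbb EG_N=I$. Hence
$$
\mathbb E\|G_N-I\|_F^2\le\sum_t\mathbb E|d_t|^4\le8b_*/n .
$$
Now apply (17) and (18).

(b) The argument compares bounded drift with accumulated noise, a mechanism familiar in online vector balancing (see Fiedler, Jackson, Lacker and Niles-Weed, 2026). Let $\mathcal F_t$ be generated by the external randomness and the first $2t$ covariates. Put
$$
\Delta_t=z_{2t-1}x_{2t-1}+z_{2t}x_{2t},\qquad m_t=\mathbb E(\Delta_t\mid\mathcal F_{t-1}),\qquad\xi_t=\Delta_t-m_t .
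$$
Since $\mathbb E(\Delta_t\Delta_t^T\mid\mathcal F_{t-1})\preceq4I$, we have $|m_t|\le2$ and $\mathbb E(\xi_t\xi_t^T\mid\mathcal F_{t-1})\preceq4I$. Since $\mathbb E|x_1^Tx_2|\le\sqrt p$, we also have $\mathbb E|\xi_t|^2\ge2p-2\sqrt p-4\ge p$.

Let $L=\lfloor p/16\rfloor\ge p/32$, and let $W$ be the sum of the last $L$ vectors $\xi_t$. Then $\sigma^2=\mathbb E|W|^2\ge Lp\ge16L^2$. The earlier increments of $S$ are uncorrelated with $W$, so
$$
\mathbb EW^TS\ge\sigma^2-2L\sigma\ge\sigma^2/2\ge Lp/2 .
$$

For unit $i$ in pair $t$, split $W$ into its terms before, at and after $t$. The inner product of $x_i$ with the first part has second moment at most $4Lp$, by independence. The same bound holds for the third part, by the martingale property. The middle part is present for only $2L$ units, and
$$
\mathbb E(x_i^T\xi_t)^2\le3(b_*+p^2+4p)\le9b_* .
$$
Since $\Omega\preceq\sum_ix_ix_i^T$, we obtain $\mathbb EW^T\Omega W\le L(24np+54b_*)$.

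Equal group sizes put $S$ in the range of $\Omega$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb ES^T\Omega^+S\ge\frac{(\mathbb EW^TS)^2}{\mathbb EW^T\Omega W}\ge\frac{Lp^2}{4(24np+54b_*)},
$$
which proves (b). ∎

*Proof of Theorem 2.5.* We adapt the binary search construction from online learning of thresholds. Let $n=4L$, let $\sigma_1,\dots,\sigma_L$ be independent fair signs, and put $c_k=\sum_{j\le k}\sigma_j4^{-j}$. The second unit of every pair has covariate zero. The first unit of pair $k$ has covariate $4^k(1,c_{k-1})^T$ if $k\le L$, and $4^L(1,c_L)^T$ if $k>L$.

Consider the linear function $f(x)=c_Lx^{(1)}-x^{(2)}$. At the first unit of pair $k\le L$, it equals
$$
f_k=\sum_{j=k}^L\sigma_j4^{k-j},\qquad 2/3\le|f_k|\le4/3 .
$$
It vanishes at all other units. Hence
$$
\sum_iz_if(x_i)=\sum_{j=1}^L\sigma_j\sum_{k\le j}z_{2k-1}4^{k-j}.
$$
The inner sum has absolute value at least $2/3$ and is determined before $\sigma_j$ is revealed. The second moment of the total is therefore at least $4L/9$. Since $\sum_if(x_i)^2\le16L/9$, we obtain $\mathbb EM(n)\ge(n-1)/(4n)\ge1/8$. The same bound must hold for some fixed choice of the signs.

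To bound $b$, use the coordinates $(4^{-L}x^{(1)},f(x))$, in which every covariate has norm at most 2. Half of the units are zero, so $\Omega\succeq\frac12\sum_ix_ix_i^T$. The first units of pairs $k$ and $L+k$ together contribute a matrix with determinant $f_k^2\ge4/9$ and trace at most 4. Hence $\Omega\succeq(L/18)I$. It follows that $h_i\le C/n$ and $b\le C$. ∎

### 6.4 Proofs of the Results in Section 3

*Proof of Theorem 3.1.* Unbiasedness follows from $\mathbb Es=0$. The condition $1\le p\le\delta^4n$ implies $\delta N\ge2$.

Fix the order, and put $f_t=\tilde y_{2t-1}-\tilde y_{2t}$, so that $\sum_iz_i\tilde y_i=f^Ts$. Let $f_t=\theta^Td_t+e_t$ be the least squares decomposition over all pairs. Then $|e|\le|f|$ and $\theta^TG\theta\le|f|^2$. Put $\bar\omega_t=\omega_t$ for $t\le m$ and $\bar\omega_t=1$ for $t>m$.

Take any input $u$ with $|u|\le1$. By (4), the active pairs of the main stage contribute to $f^Tw$ the amount
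$$
\sum_{t\le m,\ t\text{ active}}e_tw_t+\theta^TV_m\le\frac{|e|}{\sqrt{1-\delta}}+\sqrt{\kappa_1}\,|f|\le|e|+C\sqrt\delta\,|f| .
$$
By (3), the other pairs contribute at most $(3\sum_t\bar\omega_tf_t^2)^{1/2}$. Taking the supremum over $u$ bounds $|(I-A)^Tf|$. Lemmas 6.1 and 6.3 then give
$$
\big[\mathbb E\{(f^Ts)^2\mid\text{order}\}\big]^{1/2}\le|e|+C\sqrt\delta\,|f|+C\Big(\sum_t\bar\omega_tf_t^2\Big)^{1/2}. \tag{19}
$$

We now average over the order. Always $|f|^2\le2|\tilde y|^2$. The pair differences of the residuals from the regression on all $n$ units have a sum of squares of at least $|e|^2$. Therefore
$$
\mathbb E|e|^2\le\frac{n}{n-1}(1-R^2)|\tilde y|^2 .
$$
Exchangeability gives $\mathbb E\,d_t^TG_t^+d_t\le p/t$. Use (9) for $\delta N<t\le m$, and use $\bar\omega_t\le1$ for all other $t$. This gives
$$
\mathbb E\sum_t\bar\omega_t\le2\delta N+Cp/\delta^3\le C\delta n .
$$
For each of the original units $i$, let $\pi_i\in[0,1]$ be the expected value of $\bar\omega$ for the pair containing it. Then $\sum_i\pi_i\le C\delta n$, and hence
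$$
\mathbb E\sum_t\bar\omega_tf_t^2\le2\sum_i\pi_i\tilde y_i^2\le C\eta(\delta)|\tilde y|^2 .
$$
The last step holds because every term outside the $\lceil\delta n\rceil$ largest is at most their average.

Apply Minkowski's inequality to (19), and use $\delta\le\eta(\delta)\le1$. We obtain
$$
\mathbb E\Big(\sum_iz_i\tilde y_i\Big)^2\le\frac{n}{n-1}\big\{1-R^2+C\sqrt{\eta(\delta)}\big\}|\tilde y|^2,
$$
which is the claim. ∎

*Proof of Theorem 3.2.* Put $\tilde y_i=\beta^T(x_i-\bar x)$. Then
$$
\sqrt n(\hat\tau-\tau)=\frac2{\sqrt n}\sum_iz_i\tilde y_i+\frac2{\sqrt n}\sum_iz_i\epsilon_i .
$$
Let $U$ be the sum of the $\lceil\delta n\rceil$ largest values of $\tilde y_i^2$. Conditionally on the unordered covariates, Theorem 3.1 applies with $R^2=1$; the case $\tilde y=0$ is trivial. By the Cauchy–Schwarz inequality,
$$
\frac1n\mathbb E\Big(\sum_iz_i\tilde y_i\Big)^2\le C\Big(\frac{\mathbb EU}{n}\Big)^{1/2}\Big(\frac{\mathbb E|\tilde y|^2}{n}\Big)^{1/2}.
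$$
The last factor is bounded. Uniform integrability and $\delta\to0$ give $\mathbb EU/n\to0$. The first term of the decomposition therefore tends to zero in probability.

The errors are independent of $z$, and $|z_i|=1$. Conditionally on $z$, the Lindeberg theorem shows that the second term converges in distribution to $N(0,4\sigma_\epsilon^2)$. Slutsky's theorem completes the proof. ∎

## REFERENCES

Aden-Ali, I. (2026). Optimal online discrepancy minimization in linear time. Preprint.

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. *Biometrika*, 69, 61–67.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91, 893–912.

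Fiedler, C., Jackson, J., Lacker, D. and Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2934–2946.

Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44, 267–280.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kulkarni, J., Reis, V. and Rothvoss, T. (2024). Optimal online discrepancy minimization. *Proceedings of the 56th ACM Symposium on Theory of Computing*.

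Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *Journal of the American Statistical Association*, 119, 151–162.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 57, 519–530.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 40, 1263–1282.

Qin, Y., Li, Y., Ma, W. and Hu, F. (2016). Pairwise sequential randomization and its properties. arXiv:1611.02802.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12, 162–165.

Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.
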